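\documentclass[a4paper,10pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.2cm]{geometry}
\usepackage{hyperref}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\gG}{\mathcal{G}}
\newcommand{\kK}{\mathcal{K}}
\newcommand{\oO}{\mathcal{O}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\e}{\varepsilon}
\newcommand{\ut}{{\underline t}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{exm}{Example}
\newtheorem{defn}{Definition}
\allowdisplaybreaks

\begin{document}
\title[The optimal tradeoff between tolerance and deviation frequency]{The optimal tradeoff between error tolerance and mean deviation frequency\\ for noncommutative SDE on uniform grids}
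\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A real function of the endpoint of an SDE is approximated from $N=1,2,\dots$ equidistant increments of one Brownian path. The function and the coefficients are $C^2$ with bounded derivatives. We count the $N$ for which the error exceeds $N^{-1/2}(1+c\,\Sigma\sqrt{\ln N})$, where the random scale $\Sigma$ measures the noncommutativity of the noise and is assumed not to vanish almost surely. The best tail exponent of this count among all measurable methods is $\sqrt{1+3c^4}-1$, and an explicit scheme attains it. We also find the best exponent of the last deviation and the exact exponents of the Euler scheme, and we show that no method is optimal for the count at two values of $c$.
\end{abstract}
\maketitle

\section{\textbf{Introduction}}

\noindent The first Borel-Cantelli Lemma is the usual way to pass from the error probabilities of a numerical scheme to its behaviour along a single trajectory. Consider an $m$-dimensional standard Brownian motion $W$, the equation
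\begin{equation}\label{e:SDE}
dX_t=b(X_t)\,dt+\sum_{j=1}^m\sigma_j(X_t)\,dW^j_t,\qquad X_0=x_0\in\RR^d,\quad t\in[0,1],
\end{equation}
and a real quantity $\varphi(X_1)$. Throughout, $b,\sigma_1,\dots,\sigma_m$ and $\varphi$ are $C^2$ with bounded first and second derivatives. A \emph{method} is any sequence of real random variables $(T_N)_{N\in\NN}$ such that $T_N$ is measurable with respect to $\gG_N:=\sigma(W_{1/N},W_{2/N},\dots,W_1)$. For given tolerances $\e_N$, the events $E_N:=\{|\varphi(X_1)-T_N|>\e_N\}$ define the overlap count and the last deviation,
\[
\oO:=\sum_{N=1}^\infty\ind_{E_N},\qquad \mm:=\sup\{N\in\NN~|~E_N\text{ occurs}\},\qquad \sup\emptyset:=0 .
\]
Estrada and H\"ogele \cite{EH22} proposed to grade almost sure convergence by the moments of $\oO$, the \emph{mean deviation frequency} (MDF), and applied this idea to strong schemes for SDE. For power moments their estimate, in the form of \cite[Lemma~1]{EHS}, amounts to
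\begin{equation}\label{e:BC}
\EE[\oO^p]\le\EE[\mm^p]\le\sum_{N=1}^\infty N^p\,\PP(E_N).
\end{equation}
A smaller tolerance leaves fewer finite moments, and this tradeoff is the subject of \cite{EHS,HS}. Since \eqref{e:BC} is an upper bound for a given method, it leaves three questions open:
\begin{enumerate}
\item[i.)] For a given tolerance, how many moments can $\oO$ have if the method may be chosen freely?
\item[ii.)] Is the answer the same for $\mm$?
\item[iii.)] Can one method be the best for several tolerances at once?
\end{enumerate}

\noindent Earlier work on \eqref{e:SDE} falls into two groups. 1.) Pathwise rates of particular schemes are obtained from the Borel-Cantelli Lemma in \cite{Gy98,KN07}. For additive noise, \cite{CCH} proves a law of the iterated logarithm for the error along geometric refinements. 2.) Mean square lower bounds for all methods go back to Clark and Cameron \cite{CC80}, who showed that the order $N^{-1/2}$ cannot be improved in general when the noise is noncommutative; see \cite{MG04,Di07,FH} for later results on optimal errors and on the L\'evy area. These bounds concern one $N$ at a time. The law of $\oO$, however, depends on the joint behaviour of the errors on all the grids, which are not nested, and we know of no earlier determination of its tail for any scheme. For statistical estimators and a small constant tolerance, the limit laws of both $\oO$ and $\mm$ are found in \cite{HF92}.

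We answer i.)--iii.) for noncommutative noise, at the scale of tolerances where the tails are polynomial. Let $\Phi$ be the Jacobian of the flow, $d\Phi=Db(X)\Phi\,dt+\sum_jD\sigma_j(X)\Phi\,dW^j$, $\Phi_0=\mathrm{Id}$, and set
\begin{equation}\label{e:Sigma}
\sigma_{ij}:=(D\sigma_j)\sigma_i,\quad g_{ij}:=\tfrac12(\sigma_{ij}-\sigma_{ji}),\quad
\Gamma^{ij}_t:=D\varphi(X_1)\Phi_1\Phi_t^{-1}g_{ij}(X_t),\quad \Sigma^2:=\sum_{i,j}\int_0^1(\Gamma^{ij}_t)^2dt .
\end{equation}
Thus $2g_{ij}$ is the Lie bracket of $\sigma_i$ and $\sigma_j$, and $\Sigma$ is the error scale of the given path. For the L\'evy area, $\Sigma$ is the constant $1/\sqrt2$. We write $\oO_c$ and $\mm_c$ for the count and the last deviation at the tolerance
\begin{equation}\label{e:tol}
\e_N(c):=\frac{1+c\,\Sigma\sqrt{\ln N}}{\sqrt N},\qquad c>0 .
\end{equation}
The summand $1$ only serves to absorb remainders on paths where $\Sigma$ is very small. Assume $\PP(\Sigma>0)>0$. Our first main result (Theorem~\ref{thm:main}) states that every method satisfies
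\[
\PP(\oO_c\ge k)\ge k^{-p^*(c)-o(1)}\quad\text{as }k\to\infty,\qquad\text{where}\quad p^*(c):=\sqrt{1+3c^4}-1,
\]
and that this exponent is attained by the Milstein scheme with each L\'evy area replaced by an explicit function of the present and past increments. The theorem also gives the best exponent of $\mm_c$, which is strictly smaller for every $c$. The second main result (Theorem~\ref{thm:region}) decides, up to boundary cases, which finite lists of conditions $\EE[\oO_{c_i}^{p_i}]<\infty$ can be met by one method. In particular, the answer to iii.) is negative for the count. On the way we compute both exponents of the Euler scheme in its own error scale, including the case of scalar noise (Theorem~\ref{thm:schemes}).

For $c\neq1$ the exponent $p^*(c)$ cannot be reached by any argument which uses only the numbers $\PP(E_N)$. These are at best $N^{-c^2+o(1)}$ (Remark~\ref{rem:marg}), so \eqref{e:BC} stops at order $c^2-1$. Nested events with such probabilities have exponent $c^2$, which is less than $p^*(c)$ for $c>1$. For $c<1$ the probabilities are not summable, and yet $p^*(c)>0$. Mean square optimality is no guide either: for the L\'evy area, the conditional expectation attains $p^*(c)$ only at $c=1$.

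The proofs split the error into a slow part, which is shared by all neighbouring $N$, and a fast part, which is almost uncorrelated from one grid to another. This is the two-level structure of Derrida's generalized random energy model \cite{De85}. Several tools are borrowed. The linearized error equation is that of \cite{KP91,JP98}. The lower bound starts from Le Cam's two-point argument, and it matches a linear method for the reason familiar from optimal recovery \cite{Do94}. The pairwise criterion of Theorem~\ref{thm:region} and the max-min construction in its proof are modelled on adaptive estimation of linear functionals \cite{CL05,JN20}.

\section{\textbf{Overlap counts of double Wiener integrals along uniform grids}}\label{s:2}

\noindent This section treats the leading term of the error on one block of grid sizes. Subsection~\ref{ss:2.1} describes its correlations, and Subsections~\ref{ss:2.2} and~\ref{ss:2.3} bound the overlap count from above and from below.

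We let $M\to\infty$, fix a sequence of positive integers $K=K_M=M^{o(1)}$, and put
\[
I_M:=\NN\cap[M,\,M+M/\ln M],\qquad \ell:=\sqrt{2\ln M}.
\]
A \emph{weight} is a deterministic function $B:[0,1)\to\RR^{m\times m}$, constant on each interval $[k/K,(k+1)/K)$, with $\|B\|^2:=\int_0^1|B_t|^2dt=1$, where $|\cdot|$ is the Euclidean norm. In particular $|B_t|^2\le K$. All estimates are uniform in $B$ and in $N,N'\in I_M$. An event is \emph{negligible} if its probability is $O(M^{-A})$ for every $A$.

\subsection{The slow and the fast part}\label{ss:2.1}

\begin{defn}
For a Borel function $\kappa(u,x)$ of $u\ge0$ and $x\in\RR$, $1$-periodic in $x$, the \emph{slow part} is $\bar\kappa(u):=\int_0^1\kappa(u,x)dx$ and the \emph{fast part} is $\tilde\kappa:=\kappa-\bar\kappa$. Let $\kK$ be the space of those $\kappa$ for which $\bar\kappa$ is Lipschitz and, for some $C$, the supremum of $|\kappa(u,\cdot)|$, its variation over a period and $|\bar\kappa'(u)|$ are at most $Ce^{-u/C}$. We set
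\[
\langle\kappa,\kappa'\rangle:=2\int_0^\infty\!\!\int_0^1\kappa\kappa'\,dx\,du,\qquad
J_N(\kappa)=J_N(B,\kappa):=\sqrt{2N}\sum_{i,j}\int_0^1B^{ij}_t\int_0^t\kappa\big(N(t-s),Nt\big)\,dW^i_s\,dW^j_t .
\]
\end{defn}
\noindent Slow parts are orthogonal to fast parts, and both belong to $\kK$.

\begin{lem}\label{lem:cov}
For $\kappa,\kappa'\in\kK$ we have:
\begin{enumerate}
\item $\Cov(J_N(\kappa),J_N(\kappa'))=\langle\kappa,\kappa'\rangle+O(K/M)$.
\item $\Var(J_N(\bar\kappa)-J_M(\bar\kappa))=O((\ln M)^{-2})$.
\item $\sum_{N'\in I_M}|\Cov(J_N(\tilde\kappa),J_{N'}(\tilde\kappa))|=O(K(\ln M)^3)$.
\end{enumerate}
\end{lem}

\begin{proof}
By the It\^o isometry,
\begin{equation}\label{e:iso}
\Cov(J_N(\kappa),J_{N'}(\kappa'))=2\sqrt{NN'}\int_0^1\!\int_r^1|B_t|^2\,\kappa(Nr,Nt)\,\kappa'(N'r,N't)\,dt\,dr .
\end{equation}
The $K$ values of $|B_t|^2$ add up to $K$. For $N=N'$ we replace the $1/N$-periodic factor by its mean on each step of $B$. This changes the inner integral by $O(Ke^{-Nr/C}/N)$. Since $\int_r^1|B_t|^2dt=1+O(Kr)$, item (1) follows. The variance in (2) is at most $2\int_0^\infty(\sqrt N\bar\kappa(Nr)-\sqrt M\bar\kappa(Mr))^2dr=O((N/M-1)^2)$.

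For (3), let $f,h$ be $1$-periodic with mean zero and variation at most $1$ over a period. Their $a$-th Fourier coefficients are $O(1/|a|)$, so truncating the Fourier series at $|a|\le M^2$ causes an $L^2$ error $O(1/M)$. Hence for every interval $I\subset[0,1]$
\[
\Big|\int_If(Nt)h(N't)\,dt\Big|\le C\omega(N,N'),\qquad \omega(N,N'):=\frac1M+\sum_{a,a'=1}^{M^2}\frac{1}{aa'(1+|aN-a'N'|)} .
\]
Applying this on each step of $B$ in \eqref{e:iso} bounds the covariance in (3) by $CK\omega(N,N')$. For fixed $a,a',N$ the integers $aN-a'N'$, $N'\in I_M$, are distinct. Therefore $\sum_{N'}\omega(N,N')=O((\ln M)^3)$.
\end{proof}

We use the following facts on the second Wiener chaos \cite[Chapters 4--7]{Ja97}. The double integral $\zeta=I_2(f)$ of a symmetric kernel $f$ equals $\sum_n\lambda_n(G_n^2-1)$, where the $G_n$ are independent standard normal and the $\lambda_n$ are the eigenvalues of the operator $f$. Thus $\Var\zeta=2\|f\|_{L^2}^2$, and $\|\zeta\|_{\op}:=\max_n|\lambda_n|$ is a norm. The conditional expectation of $\zeta$ given the Wiener integrals over a closed subspace with orthogonal projection $\Pi$ is $I_2(\Pi f\Pi)$. Finally, the $L^n$ norms, $1\le n<\infty$, are equivalent on this chaos.

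Expanding $\ln\EE[e^\zeta]=\sum_n(-\lambda_n-\frac12\ln(1-2\lambda_n))$ gives $\ln\EE[e^\zeta]=\frac12\Var\zeta\cdot(1+O(\|\zeta\|_\op))$ for $\|\zeta\|_\op\le1/4$. The kernel of $J_N(\kappa)$ is bounded by $C\sqrt{NK}e^{-N|t-s|/C}$, so Schur's test yields $\|J_N(\kappa)\|_\op=O(\sqrt{K/M})$. Consequently
\begin{equation}\label{e:mgf}
\ln\EE[e^\zeta]=\tfrac12\Var\zeta+o(1)
\end{equation}
for every linear combination $\zeta$, with coefficients bounded by $M^{o(1)}$, of a fixed number of variables $J_N(\kappa)$, of such conditional expectations of them, and of copies of them in a larger Gaussian space. For these $\zeta$ and fixed $a\ge0$, $v>0$, Chernoff's bound reads
\begin{equation}\label{e:chernoff}
\Var\zeta\le v+o(1)\quad\Longrightarrow\quad\PP\big(\zeta\ge(a-o(1))\ell\big)\le M^{-a^2/v+o(1)} .
\end{equation}

\begin{lem}\label{lem:two}
Let $\kappa\in\kK$ with $\|\tilde\kappa\|>0$ and let $a,\eta>0$. Outside a negligible event,
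\[
\max_{N\in I_M}|J_N(\bar\kappa)-J_M(\bar\kappa)|\le1\qquad\text{and}\qquad
\#\{N\in I_M~|~|J_N(\tilde\kappa)|\ge a\ell\}\le M^{(1-a^2/\|\tilde\kappa\|^2)_++\eta}.
\]
\end{lem}

\begin{proof}
Multiply the first difference by a small multiple of $\pm(\ln M)^2$ and use Lemma~\ref{lem:cov}(2) and \eqref{e:mgf}. This shows that its modulus exceeds $1$ with probability at most $Ce^{-(\ln M)^2/C}$. A union bound gives the first claim.

For the second, it suffices to consider the number $\nu$ of indices with $J_N(\tilde\kappa)\ge a\ell$, since $\kappa$ may be replaced by $-\kappa$ and $\eta$ is arbitrary. Put $z:=\|\tilde\kappa\|^2$ and $\gamma:=(1-a^2/z)_+$. Call $N,N'$ \emph{resonant} if $|\Cov(J_N(\tilde\kappa),J_{N'}(\tilde\kappa))|>1/\ln M$. By Lemma~\ref{lem:cov}(3), each $N$ is resonant with at most $M^{o(1)}$ indices. Fix $n\in\NN$. If $\nu\ge M^{\gamma+\eta}$ and $M$ is large, successive choice produces at least $(M^{\gamma+\eta}/2)^n$ ordered $n$-tuples of pairwise nonresonant indices counted by $\nu$. For a fixed nonresonant tuple, the sum of the $J_N(\tilde\kappa)$ has variance $nz+o(1)$. By \eqref{e:chernoff} it reaches $na\ell$ with probability at most $M^{-na^2/z+o(1)}$. The expected number of the above tuples is thus at most $M^{n\gamma+o(1)}$, and $\PP(\nu\ge M^{\gamma+\eta})\le M^{-n\eta+o(1)}$. Here $n$ is arbitrary.
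\end{proof}

\subsection{Upper bounds for the overlap count}\label{ss:2.2}

\noindent For $\bar v,\tilde v>0$, $v:=\bar v+\tilde v$ and $c>0$ define
\begin{equation}\label{e:pq}
p(c):=\frac{(c^2-\tilde v)_+}{\bar v},\qquad
q(c):=\begin{cases}(c-\sqrt{\tilde v})_+^2/\bar v,& c\sqrt{\tilde v}\le v,\\ c^2/v-1,& c\sqrt{\tilde v}\ge v.\end{cases}
\end{equation}

\begin{prop}\label{prop:up}
Let $\kappa\in\kK$ with $\bar v=\|\bar\kappa\|^2>0$ and $\tilde v=\|\tilde\kappa\|^2>0$, and let $\nu:=\#\{N\in I_M~|~|J_N(\kappa)|>c\ell\}$. Then $\PP(\nu\ge1)\le M^{-q(c)+o(1)}$. For $0<p<p(c)$ there is $\eta>0$ such that $\EE[\nu^p]=O(M^{-\eta})$.
\end{prop}

\begin{proof}
We may assume $c>\sqrt{\tilde v}$, so that $q(c)>0$. If $c\sqrt{\tilde v}\ge v$, the first claim follows from \eqref{e:chernoff} and a union bound. Otherwise put $a:=c-\sqrt{\tilde v}$, $\mu:=a/\bar v$ and $\lambda:=1/\sqrt{\tilde v}$, and note that $\mu\le\lambda$. By Lemma~\ref{lem:two} and \eqref{e:chernoff}, the probability that $J_N(\bar\kappa)>a\ell$ for some $N\in I_M$ is at most $M^{-q(c)+o(1)}$. On the event $\{J_N(\kappa)>c\ell,\ J_N(\bar\kappa)\le a\ell\}$ we have
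\[
J_N(\mu\bar\kappa+\lambda\tilde\kappa)=\lambda J_N(\kappa)-(\lambda-\mu)J_N(\bar\kappa)\ge(1+q(c))\ell .
\]
As $\|\mu\bar\kappa+\lambda\tilde\kappa\|^2=1+q(c)$, this event has probability at most $M^{-1-q(c)+o(1)}$. We sum over $N$ and repeat the argument for $-\kappa$.

Now let $0<p<p(c)$, that is, $r:=\sqrt{p\bar v+\tilde v}<c$. Fix $\gamma\in(0,1)$ and $a$ with $\sqrt{(1-\gamma)\tilde v}<a<c$. Outside a negligible event, fewer than $M^\gamma$ indices satisfy $|J_N(\tilde\kappa)|\ge a\ell$, and then $\nu\ge M^\gamma$ forces $|J_M(\bar\kappa)|\ge(c-a)\ell-1$. The Cauchy-Schwarz inequality gives $\sqrt{\gamma p\bar v}+\sqrt{(1-\gamma)\tilde v}\le r$. Letting $a$ decrease to its lower bound, we obtain
\[
\PP(\nu\ge M^\gamma)\le M^{-(\sqrt{\gamma p\bar v}+c-r)^2/\bar v+o(1)}\le M^{-\gamma p-\eta_0+o(1)},\qquad\eta_0:=\min\{q(c),(c-r)^2/\bar v\}.
\]
By the first claim, the last bound also holds for $\gamma=0$. Since $\nu\le M$, any integer $n>2p/\eta_0$ gives
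\[
\EE[\nu^p]\le\sum_{j=0}^{n-1}M^{p(j+1)/n}\,\PP(\nu\ge M^{j/n})=O(M^{-\eta_0/2}).\qedhere
\]
\end{proof}

\subsection{Lower bounds for the overlap count}\label{ss:2.3}

\subsubsection{\textnormal{\textbf{Arbitrary events}}}
We call $\kappa\in\kK$ a \emph{test kernel} if $\|\bar\kappa\|>0$ and $\|\tilde\kappa\|>0$, and put
\[
\alpha(\kappa):=\|\bar\kappa\|^2+(\|\tilde\kappa\|^2-1)_+,\qquad\beta(\kappa):=1-\|\tilde\kappa\|^2,\qquad
\frac{d\QQ^\kappa_N}{d\PP}:=\frac{e^{\ell J_N(\kappa)}}{\EE[e^{\ell J_N(\kappa)}]} .
\]
By \eqref{e:mgf} and Lemma~\ref{lem:cov}(1), the $\QQ_N^\kappa$-expectations of $\exp(\pm(J_N(\kappa')-\ell\langle\kappa,\kappa'\rangle))$ are bounded for each $\kappa'\in\kK$. Hence
\begin{equation}\label{e:tilt}
J_N(\kappa')/\ell\longrightarrow\langle\kappa,\kappa'\rangle\qquad\text{in }\QQ^\kappa_N\text{-probability}.
\end{equation}
The next lemma needs no information on the intersections of the events, and for this reason it applies to arbitrary methods.

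\begin{lem}\label{lem:low}
Let $\kappa$ be a test kernel and $\eta>0$. For all large $M$, any events $(A_N)_{N\in I_M}$ with $\sum_N\QQ^\kappa_N(A_N)\ge|I_M|/3$ satisfy
\[
\PP\Big(\sum_{N\in I_M}\ind_{A_N}\ge M^{\beta(\kappa)-\eta}\Big)\ge M^{-\alpha(\kappa)-\eta}.
\]
\end{lem}

\begin{proof}
Put $y:=\|\bar\kappa\|^2$ and $z:=\|\tilde\kappa\|^2$, and fix a small $\delta>0$. Below, the constants $C$ depend only on $\kappa$, and $M$ is large. Let
\[
F_N:=\{|J_N(\bar\kappa)/\ell-y|\le\delta y,\ |J_N(\tilde\kappa)/\ell-z|\le\delta z\},\qquad\nu:=\sum_{N\in I_M}\ind_{A_N\cap F_N}.
\]
By \eqref{e:tilt} and \eqref{e:mgf},
\begin{equation}\label{e:density}
\QQ_N^\kappa(F_N)\to1\qquad\text{and}\qquad d\QQ^\kappa_N/d\PP\le M^{y+z+C\delta}\ \text{ on }F_N .
\end{equation}
Thus $\EE[\nu]\ge M^{1-y-z-C\delta}$. Outside a negligible event, Lemma~\ref{lem:two} shows that $\nu\le M^{(1-z)_++C\delta}$ and that $\nu\ge1$ implies $J_M(\bar\kappa)\ge(1-\delta)y\ell-1$. Hence $\PP(\nu\ge1)\le M^{-y+C\delta}$ by \eqref{e:chernoff}, and $\tau:=\EE[\nu]/(2\PP(\nu\ge1))$ is at least $M^{1-z-C\delta}$. For every $A$ we have
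\[
\EE[\nu]\le\tau\,\PP(\nu\ge1)+M^{(1-z)_++C\delta}\,\PP(\nu>\tau)+O(M^{-A}).
\]
The first term equals $\EE[\nu]/2$. So $\PP(\nu>\tau)\ge M^{1-y-z-(1-z)_+-C\delta}=M^{-\alpha(\kappa)-C\delta}$, and it remains to choose $C\delta<\eta$.
\end{proof}

\subsubsection{\textnormal{\textbf{Kernels which the grid cannot see}}}
For $n\ge0$ let $\chi_n(u,x):=\ind\{\lfloor x\rfloor-\lfloor x-u\rfloor=n\}$. Then $\chi_n(N(t-s),Nt)=1$ means that $s$ lies $n$ cells of the $N$-grid before $t$. We call $\kappa\in\kK$ \emph{invisible} if $\langle\kappa,\chi_n\rangle=0$ for all $n\ge1$.

\begin{prop}\label{prop:low}
Let $\kappa_1,\kappa_2$ be test kernels with invisible sum, let $c_1,c_2>0$ satisfy $c_1+c_2<\langle\kappa_1+\kappa_2,\chi_0\rangle$, and let $\eta>0$. For all large $M$ the following holds. For every antisymmetric weight $B$ and all $\gG_N\vee\gG_K$-measurable variables $S_N$, $N\in I_M$, there is $i\in\{1,2\}$ such that the events $A^i_N:=\{|J_N(\chi_0)-S_N|>c_i\ell\}$ satisfy
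\[
\PP\Big(\sum_{N\in I_M}\ind_{A^i_N}\ge M^{\beta(\kappa_i)-\eta}\Big)\ge M^{-\alpha(\kappa_i)-\eta}.
\]
\end{prop}

\begin{proof}
Fix $N$ and write $\gG:=\gG_N\vee\gG_K$, $\kappa:=\kappa_1+\kappa_2$, $\QQ_1:=\QQ_N^{\kappa_1}$ and $\QQ_2:=\QQ_N^{-\kappa_2}$. We first show that $\QQ_1$ and $\QQ_2$ are close on $\gG$.

The kernel of $\EE[J_N(\kappa)|\gG]$ is obtained by averaging the symmetric kernel of $J_N(\kappa)$ over products of cells of the union of the two grids. Call a cell of the $N$-grid \emph{intact} if its interior contains no point $k/K$. On the product of two intact cells at distance $n\ge1$, the average is a multiple of $\langle\kappa,\chi_n\rangle=0$. On the square of an intact cell, the two triangles contribute the same multiple of $B^{ij}$ and of $B^{ji}$, and these cancel. The other cells have total length at most $K/N$, and the kernel is bounded by $C\sqrt{NK}e^{-N|t-s|/C}$. Therefore
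\begin{equation}\label{e:invis}
\Var\EE[J_N(\kappa)|\gG]=O(K^2/M).
\end{equation}
Put $\Lambda_1:=\ell J_N(\kappa_1)$, $\Lambda_2:=-\ell J_N(\kappa_2)$, $\Lambda_0:=\EE[\Lambda_1|\gG]$ and $D_i:=e^{\Lambda_i}/\EE[e^{\Lambda_i}]$. For $i=1,2$ let $\Lambda_i'$ be the copy of $\Lambda_i$ obtained by resampling the Brownian bridges between the points of both grids. Then $\Cov(\Lambda_i,\Lambda_i')=\Var\EE[\Lambda_i|\gG]$, and \eqref{e:mgf} and \eqref{e:invis} give
\[
\EE\Big[\frac{\EE[D_i|\gG]^2}{D_0}\Big]=\frac{\EE[e^{\Lambda_i+\Lambda_i'-\Lambda_0}]\,\EE[e^{\Lambda_0}]}{\EE[e^{\Lambda_i}]^2}
=\exp\big(\Var(\EE[\Lambda_i|\gG]-\Lambda_0)+o(1)\big)\longrightarrow1 .
\]
By the Cauchy-Schwarz inequality, $(\EE|\EE[D_i|\gG]-D_0|)^2$ is at most the left-hand side minus $1$. Hence $\sup_{G\in\gG}|\QQ_1(G)-\QQ_2(G)|\to0$.

Choose $\tau$ with $c_2-\langle\kappa_2,\chi_0\rangle<\tau<\langle\kappa_1,\chi_0\rangle-c_1$ and let $G:=\{S_N\le\tau\ell\}$. By \eqref{e:tilt},
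\begin{equation}\label{e:lecam}
\QQ_1(A^1_N)+\QQ_2(A^2_N)\ge\QQ_1(G)+\QQ_2(G^c)-o(1)\ge1-o(1),
\end{equation}
uniformly in $S_N$. Summing over $N$ shows that Lemma~\ref{lem:low} applies to $\kappa_1$ and $(A^1_N)$, or to $-\kappa_2$ and $(A^2_N)$.
\end{proof}

\begin{exm}[Geometric kernels]\label{ex:geo}
Let $\kappa=\sum_{n\ge0}w_n\chi_n$ with exponentially decaying $w_n$. For $u=n+s$, $s\in[0,1)$, the function $\kappa(u,\cdot)$ equals $w_{n+1}$ on $[0,s)$ and $w_n$ on $[s,1)$. Hence $\kappa\in\kK$ and
\begin{equation}\label{e:forms}
\|\bar\kappa\|^2=\frac23\sum_{n\ge0}(w_n^2+w_nw_{n+1}+w_{n+1}^2),\qquad\|\tilde\kappa\|^2=\frac13\sum_{n\ge0}(w_n-w_{n+1})^2 .
\end{equation}
For $\theta>0$ put $\rho:=(1-\theta)/(1+\theta)$ and $e_\theta:=\sum_{n\ge0}\rho^n\chi_n$, so that $e_1=\chi_0$. Then
\begin{equation}\label{e:v}
\bar v(\theta):=\|\bar e_\theta\|^2=\frac1{2\theta}+\frac\theta6,\qquad\tilde v(\theta):=\|\tilde e_\theta\|^2=\frac\theta3 .
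\end{equation}
For $p>0$ define $r(p,\theta):=\sqrt{p\bar v(\theta)+\tilde v(\theta)}$ and $\kappa_{p,\theta}:=(p\bar e_\theta+\tilde e_\theta)/r(p,\theta)$. This test kernel satisfies
\begin{equation}\label{e:kp}
\langle\kappa_{p,\theta},e_\theta\rangle=r(p,\theta),\qquad\beta(\kappa_{p,\theta})=\frac{p\,\bar v(\theta)}{r(p,\theta)^2}>0,\qquad\alpha(\kappa_{p,\theta})=p\,\beta(\kappa_{p,\theta}).
\end{equation}
The function $r(p,\theta)^2=\frac p{2\theta}+\frac{(p+2)\theta}6$ has exactly one critical point in $\theta$, namely its minimum:
\begin{equation}\label{e:theta}
\theta_p:=\sqrt{\frac{3p}{p+2}},\qquad r(p,\theta_p)^4=\frac{p(p+2)}3 .
\end{equation}
Polarization of \eqref{e:forms} gives $\langle p\bar e_\theta+\tilde e_\theta,\chi_n\rangle=\frac13\rho^{n-1}[(p-1)(1+\rho^2)+(4p+2)\rho]$ for $n\ge1$. The bracket equals $2(3p-(p+2)\theta^2)/(1+\theta)^2$. Hence \emph{the kernel $\kappa_{p,\theta_p}$ is invisible}. Note also that $\langle\kappa,\chi_0\rangle=\langle\kappa,e_\theta\rangle$ for every invisible $\kappa$ and every $\theta$.
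\end{exm}

\section{\textbf{The main results: mean deviation frequencies of strong approximations}}\label{s:3}

\subsection{A family of explicit schemes}\label{ss:3.1}

\noindent Let $\theta>0$, $\rho=(1-\theta)/(1+\theta)$ and $\Delta_k:=W_{(k+1)/N}-W_{k/N}$. Starting from $Y_0=x_0$ and $U_0=0\in\RR^m$, set
\begin{equation}\label{e:scheme}
\begin{aligned}
Y_{k+1}&=Y_k+\frac{b(Y_k)}N+\sum_j\sigma_j(Y_k)\Delta^j_k+\frac12\sum_{i,j}\sigma_{ij}(Y_k)\Big(\Delta^i_k\Delta^j_k-\frac{\delta_{ij}}N\Big)-\sum_{i,j}g_{ij}(Y_k)U^i_k\Delta^j_k,\\
U_{k+1}&=\rho\,(U_k+\Delta_k),
\end{aligned}
\end{equation}
and $T^\theta_N:=\varphi(Y_N)$. For $\theta=1$ this is the Milstein scheme without L\'evy areas. We treat the Euler scheme at the same time by the following convention. In the \emph{Euler case} we take $\theta=1$, omit the two double sums in \eqref{e:scheme}, and replace $g_{ij}$ by $\sigma_{ij}$ everywhere else, including the definitions of $\Gamma$, $\Sigma$ and $\e_N(c)$.

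We write $Z=O_*(\delta)$ if $\|Z\|_{L^n}\le C_n\delta$ for every $n$, uniformly in the time variables and grid sizes. The processes $\Phi$ and $\Phi^{-1}$ solve linear equations whose coefficients are bounded Lipschitz functions of $X$. By the Burkholder-Davis-Gundy (BDG) and Gronwall inequalities, $X$, $\Phi$ and $\Phi^{-1}$ are $O_*(1)$, their increments are $O_*(|t-s|^{1/2})$, and the Euler scheme with step $1/K$ for this triple has error $O_*(K^{-1/2})$. Inserting these Euler approximations into \eqref{e:Sigma} yields, for each $K$, a $\gG_K$-measurable step function $\Gamma^{(K)}$ with
\begin{equation}\label{e:GammaK}
\Gamma^{(K)}_t-\Gamma_t=O_*(K^{-1/2}),\qquad\|\Gamma^{(K)}\|-\Sigma=O_*(K^{-1/2}).
\end{equation}
The next lemma makes the weight of the error independent of the noise, so that Section~\ref{s:2} applies.

\begin{lem}\label{lem:red}
Fix $\theta>0$, or consider the Euler case. There are integers $K=K_M=M^{o(1)}$ and, for each $M$, on an enlarged probability space,
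\begin{itemize}
\item a $\gG_K$-measurable matrix function $B$, constant on the cells of the $K$-grid and antisymmetric except in the Euler case,
\item a Brownian motion $W'$ which is independent of $\gG_K$ and has the same bridges as $W$ over these cells,
\end{itemize}
such that outside a negligible event
\begin{equation}\label{e:red}
\big|\|B\|-\Sigma\big|\le\frac1{\ln M},\qquad\max_{N\in I_M}\big|\sqrt{2N}(\varphi(X_1)-T^\theta_N)-J'_N(B,e_\theta)\big|\le\frac1{\ln M}.
\end{equation}
Here $J'_N$ is the functional $J_N$ of $W'$, extended linearly in $B$.
\end{lem}

\begin{proof}
\emph{Step 1: the error equation.} Put $\ut:=\lfloor Nt\rfloor/N$, $w_t:=W_t-W_\ut$ and
\[
V_t:=w_t+U_{\lfloor Nt\rfloor}=\int_0^te_\theta(N(t-s),Nt)\,dW_s .
\]
The variables $w_t$, $V_t$ and $U_k$ are Gaussian and $O_*(N^{-1/2})$. In the first line of \eqref{e:scheme} we replace $U_k$ by $U_k\ind\{|U_k|\le1\}$. This changes the schemes with $N\in I_M$ only on a negligible event, and it changes $V_t$ to $\hat V_t=V_t+O_*(1/N)$. Over the $k$-th cell we have $\int(w^idW^j+w^jdW^i)=\Delta_k^i\Delta_k^j-\delta_{ij}/N$. Hence the modified scheme is given by the grid values of
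\[
d\hat Y_t=b(\hat Y_\ut)\,dt+\sum_j\Big(\sigma_j(\hat Y_\ut)+\sum_i\sigma_{ij}(\hat Y_\ut)w^i_t-\sum_ig_{ij}(\hat Y_\ut)\hat V^i_t\Big)dW^j_t ,
\]
and this also holds in the Euler case. The coefficients grow at most linearly, $|\hat V_t|\le1+|w_t|$, and $w_t$ is independent of $\hat Y_\ut$. So BDG and Gronwall give $\hat Y_t=O_*(1)$, and then $\hat Y_t-\hat Y_\ut=\sum_i\sigma_i(\hat Y_\ut)w_t^i+O_*(1/N)$. By Taylor's formula, $Z:=X-\hat Y$ satisfies
\begin{align*}
dZ_t={}&\Big(b(X_t)-b(\hat Y_t)+\sum_i(Db\,\sigma_i)(\hat Y_\ut)w^i_t+O_*(\tfrac1N)\Big)dt\\
&+\sum_j\Big(\sigma_j(X_t)-\sigma_j(\hat Y_t)+\sum_ig_{ij}(\hat Y_\ut)V^i_t+O_*(\tfrac1N)\Big)dW^j_t
\end{align*}
with adapted remainders. BDG and Gronwall now give $Z_t=O_*(N^{-1/2})$. With remainders of the same order we may therefore replace the two differences by $Db(X_t)Z_t$ and $D\sigma_j(X_t)Z_t$, and $\hat Y_\ut$ by $X_t$. Variation of constants yields
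\begin{equation}\label{e:voc}
\Phi_1^{-1}Z_1=\sum_{i,j}\int_0^1H^{ij}_tV^i_t\,dW^j_t+\sum_i\int_0^1(F^i_tV^i_t+G^i_tw^i_t)\,dt+O_*(1/N),
\end{equation}
where $H^{ij}:=\Phi^{-1}g_{ij}(X)$, $F^i:=-\Phi^{-1}\sum_j(D\sigma_j\,g_{ij})(X)$ and $G^i:=\Phi^{-1}(Db\,\sigma_i)(X)$. These processes are $O_*(1)$ and have increments $O_*(|t-s|^{1/2})$.

\emph{Step 2: freezing the coefficients.} Let $L\le M^{1/5}$ be a positive integer, and freeze $H,F,G$ at the left endpoints of the intervals $[k/L,(k+1)/L)$. This changes \eqref{e:voc} by $O_*((LN)^{-1/2})$. The time integral of $V$ or $w$ over such an interval is the Wiener integral of a function bounded by $C/N$. So the frozen time integrals add up to $O_*(L/N)$. Since $\varphi(X_1)-\varphi(\hat Y_1)=D\varphi(X_1)Z_1+O_*(1/N)$, we obtain
\begin{equation}\label{e:frozen}
\sqrt{2N}\big(\varphi(X_1)-\varphi(\hat Y_1)\big)=\sum_{k=0}^{L-1}\sum_{i,j}\Gamma^{ij}_{k/L}\,\zeta^{ij}_k+O_*(L^{-1/2}),\qquad\zeta^{ij}_k:=\sqrt{2N}\int_{k/L}^{(k+1)/L}V^i_t\,dW^j_t .
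\end{equation}
Put $K:=L^2$ and $B_t:=\Gamma^{(K)}_{\lfloor Lt\rfloor/L}$. By \eqref{e:GammaK} we have $\|B\|-\Sigma=O_*(L^{-1/2})$. As $\zeta_k^{ij}=O_*(L^{-1/2})$, replacing $\Gamma_{k/L}$ by $B_{k/L}$ in \eqref{e:frozen} costs $O_*(L\cdot K^{-1/2}L^{-1/2})=O_*(L^{-1/2})$.

\emph{Step 3: resampling.} Obtain $W'$ from $W$ by replacing the increments over the cells of the $K$-grid by independent copies and keeping the bridges. Let $\zeta=I_2(f)$ be one of the $\zeta^{ij}_k$, and let $\zeta'$ be the same functional of $W'$. Given the bridges, both have the conditional expectation $I_2(\Pi f\Pi)$, where $\Pi$ is a projection of corank $mK$. The operator $f-\Pi f\Pi$ has rank at most $2mK$ and, by Schur's test, norm $O(N^{-1/2})$. Thus $\zeta-\zeta'=O_*(\sqrt{K/N})$. Replacing every $\zeta$ by $\zeta'$ costs $O_*(L^2N^{-1/2})=O_*(L^{-1/2})$ and turns the sum in \eqref{e:frozen} into $J'_N(B,e_\theta)$.

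Finally, fix $n\ge5$ and take $L=\lfloor M^{1/n}\rfloor$. By Markov's inequality with a high moment and a union bound over $N$, there is $M_n$ such that \eqref{e:red} fails with probability at most $M^{-n}$ for $M\ge M_n$. We let $n=n(M)$ tend to infinity so slowly that $M\ge M_{n(M)}$ for all large $M$.
\end{proof}

For a given method, let $\nu_M(c)$ be the number of $N\in I_M$ with $|\varphi(X_1)-T_N|>\e_N(c)$. For a test kernel $\kappa$ and $\eta>0$ consider the inequality
\begin{equation}\label{e:LB}
\PP\big(\nu_M(c)\ge M^{\beta(\kappa)-\eta}\big)\ge M^{-\alpha(\kappa)-\eta}.
\end{equation}

\begin{prop}\label{prop:transfer}
Assume $\PP(\Sigma>0)>0$ and let $\eta>0$.
\begin{enumerate}
\item For $T^\theta$, the bounds of Proposition~\ref{prop:up} with $\kappa=e_\theta$ hold for $\nu_M(c)$, even if the summand $1$ in \eqref{e:tol} is replaced by $1/2$.
\item For $T^\theta$ and a test kernel with $\langle\kappa,e_\theta\rangle>c$, inequality \eqref{e:LB} holds for all large $M$.
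\item For any method and $\kappa_i,c_i$ as in Proposition~\ref{prop:low}, and for each large $M$, inequality \eqref{e:LB} holds for at least one of the pairs $(\kappa_1,c_1)$ and $(\kappa_2,c_2)$.
\end{enumerate}
Items (1) and (2) include the Euler case.
\end{prop}

\begin{proof}
We condition on $\gG_K$ and apply Section~\ref{s:2} to $W'$ and the weight $B/\|B\|$.

(1) Under \eqref{e:red} and for large $M$, a deviation at $N\in I_M$ implies $|J_N'(B,e_\theta)|>c\|B\|\ell$, and in particular $B\ne0$. So Proposition~\ref{prop:up} applies. The negligible event does not matter, because $\nu_M(c)\le M$.

(3) Use Lemma~\ref{lem:red} with $\theta=1$. There is $s_0>0$ with $\PP(\|B\|\ge s_0)\ge s_0$ for large $M$, and we work on this $\gG_K$-measurable event. Choose $c_i'>c_i$ with $c_1'+c_2'<\langle\kappa_1+\kappa_2,\chi_0\rangle$, and put $S_N:=\sqrt{2N}(T_N-T_N^1)/\|B\|$. The path $W-W'$ is linear on each cell of the $K$-grid. Hence, given $\gG_K$, the variable $S_N$ is a function of the values of $W'$ on the $N$-grid and the $K$-grid. If \eqref{e:red} holds and $|J'_N(B/\|B\|,\chi_0)-S_N|>c_i'\ell$, then for large $M$
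\[
\sqrt{2N}\,|\varphi(X_1)-T_N|\ge c_i'\|B\|\ell-1>\sqrt{2N}\,\e_N(c_i).
\]
We apply Proposition~\ref{prop:low} with $c_i'$ and $\eta/2$ and take expectations. This gives
\[
\sum_{i=1,2}M^{\alpha(\kappa_i)+\eta/2}\,\PP\big(\nu_M(c_i)\ge M^{\beta(\kappa_i)-\eta}\big)\ge s_0-o(1),
\]
which implies the claim.

(2) Take $c<c'<\langle\kappa,e_\theta\rangle$. By \eqref{e:tilt}, the events $\{|J_N'(B/\|B\|,e_\theta)|>c'\ell\}$ satisfy the hypothesis of Lemma~\ref{lem:low}. On $\{\|B\|\ge s_0\}$ and under \eqref{e:red} they imply deviations of $T^\theta$, and we take expectations as in (3).
\end{proof}

\noindent If \eqref{e:LB} holds for every $\eta>0$ and all large $M$, then the choices $M=k$ and $M=\lceil k^{1/(\beta(\kappa)-\eta)}\rceil$ yield
\begin{equation}\label{e:tails}
\PP(\mm_c\ge k)\ge k^{-\alpha(\kappa)-o(1)}\qquad\text{and, if }\beta(\kappa)>0,\qquad\PP(\oO_c\ge k)\ge k^{-\alpha(\kappa)/\beta(\kappa)-o(1)} .
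\end{equation}

\begin{thm}[Exact MDF of the explicit schemes]\label{thm:schemes}
Consider $T^\theta$ or the Euler case, and assume $\PP(\Sigma>0)>0$. Let $p(c)$ and $q(c)$ be given by \eqref{e:pq} with the variances \eqref{e:v}. Then for every $c>0$, as $k\to\infty$,
\[
\PP(\oO_c\ge k)=k^{-p(c)+o(1)}\qquad\text{and}\qquad\PP(\mm_c\ge k)=k^{-q(c)+o(1)} .
\]
\end{thm}

\begin{proof}
For the upper bounds we may assume that the exponents are positive. Cover $\NN\cap[k,\infty)$ by consecutive blocks $I_M$. Only $O(\ln x)$ of them start in $[x,2x]$. Summing the first bound of Proposition~\ref{prop:transfer}(1) gives the upper bound for $\mm_c$. Summing the second, by subadditivity if $p\le1$ and by Minkowski's inequality if $p>1$, gives
\begin{equation}\label{e:moment}
\EE[\oO_c^p]<\infty\qquad\text{whenever }r(p,\theta)<c,\text{ that is, }0<p<p(c),
\end{equation}
also with the summand $1/2$ in \eqref{e:tol}. Markov's inequality yields the upper bound for $\oO_c$.

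For the lower bounds we use Proposition~\ref{prop:transfer}(2) and \eqref{e:tails}. For $\oO_c$ take $\kappa=\kappa_{p,\theta}$ with $p\downarrow p(c)$ and recall \eqref{e:kp}. For $\mm_c$ and $c\sqrt{\tilde v}\le v$, take $\kappa=\mu\bar e_\theta+\tilde e_\theta/\sqrt{\tilde v}$ with $\mu\downarrow(c-\sqrt{\tilde v})_+/\bar v$, so that $\alpha(\kappa)=\mu^2\bar v$. For $c\sqrt{\tilde v}\ge v$, take $\kappa=\mu e_\theta$ with $\mu\downarrow c/v$, so that $\alpha(\kappa)=\mu^2v-1$.
\end{proof}

\begin{exm}[The Euler scheme]\label{ex:euler}
Here $\bar v=2/3$ and $\tilde v=1/3$. The count has the exponent $\frac12(3c^2-1)_+$. The last deviation has the exponent $\frac12(\sqrt3\,c-1)_+^2$ for $c^2\le3$ and $c^2-1$ for $c^2\ge3$. This applies, for instance, to $dX=X\,dW$ with $X_0=1$ and $\varphi(x)=x$, where the error scale of the Euler case is $\Sigma=X_1$.
\end{exm}

\subsection{The first main result: the optimal tradeoff}\label{ss:3.2}

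\noindent We now answer questions i.) and ii.). Recall that $p^*(c)=\sqrt{1+3c^4}-1$. For $c^2\le3$ let $s=s(c)\in(0,1]$ solve $s(s+2)^3=3c^4$, and put $q^*(c):=s(s+1)$. For $c^2\ge3$ put $s(c):=1$ and $q^*(c):=c^2-1$.

\begin{thm}[Optimal tail exponents]\label{thm:main}
Assume $\PP(\Sigma>0)>0$ for $\Sigma$ as in \eqref{e:Sigma}, and let $c>0$. Then, as $k\to\infty$:
\begin{enumerate}
\item Every method satisfies $\PP(\oO_c\ge k)\ge k^{-p^*(c)-o(1)}$. The scheme $T^\theta$ with $\theta=\theta_{p^*(c)}$ satisfies $\PP(\oO_c\ge k)=k^{-p^*(c)+o(1)}$.
\item Every method satisfies $\PP(\mm_c\ge k)\ge k^{-q^*(c)-o(1)}$. The scheme $T^\theta$ with $\theta=\theta_{s(c)}$ satisfies $\PP(\mm_c\ge k)=k^{-q^*(c)+o(1)}$.
\end{enumerate}
Moreover, $q^*(c)<p^*(c)$. In particular, for $p>0$ a method with $\EE[\oO_c^p]<\infty$ exists if $3c^4>p(p+2)$, and none exists if $3c^4<p(p+2)$.
\end{thm}

\begin{proof}
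(1) By \eqref{e:theta}, $r(p,\theta_p)$ increases in $p$ and equals $c$ at $p=p^*(c)$. The statement on the scheme thus follows from Theorem~\ref{thm:schemes}. For $p>p^*(c)$, the kernel $\kappa=\kappa_{p,\theta_p}$ is invisible and $\langle\kappa,\chi_0\rangle=r(p,\theta_p)>c$. Proposition~\ref{prop:transfer}(3) with $\kappa_1=\kappa_2=\kappa$ and $c_1=c_2=c$ shows that every method satisfies \eqref{e:tails}. Here $\alpha(\kappa)/\beta(\kappa)=p$, and we let $p\downarrow p^*(c)$.

(2) Let $c^2\le3$ and $\theta=\theta_s$. From \eqref{e:v} and \eqref{e:theta} we get $s\bar v=(s+1)\tilde v$ and $c=(s+2)\sqrt{\tilde v}$. Since $s\le1$, we have $c\sqrt{\tilde v}\le(2+1/s)\tilde v=v$. So the exponent in Theorem~\ref{thm:schemes} is $(s+1)^2\tilde v/\bar v=s(s+1)$. For $t>1$, the kernel $\kappa=t(s\bar e_\theta+\tilde e_\theta)/\sqrt{\tilde v}$ is invisible, with
\[
\langle\kappa,\chi_0\rangle=tc>c\qquad\text{and}\qquad\alpha(\kappa)=t^2s(s+1)+t^2-1 .
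\]
As in (1), every method satisfies \eqref{e:tails}, and we let $t\downarrow1$. For $c^2\ge3$ we have $\theta=1$, and Theorem~\ref{thm:schemes} gives the exponent $c^2-1$. The lower bound follows in the same way from the invisible kernel $\kappa=tc\chi_0$, for which $\alpha(\kappa)=t^2c^2-1$.

Finally, $q^*(q^*+2)$ equals $s(s+1)(s^2+s+2)$ or $c^4-1$. In both cases it is less than $3c^4=p^*(p^*+2)$.
\end{proof}

\begin{exm}[The L\'evy area]
Let $\varphi(X_1)=\frac12\int_0^1(W^1dW^2-W^2dW^1)$. This is the third coordinate of \eqref{e:SDE} for $x_0=0$, $b=0$, $\sigma_1=(1,0,-x_2/2)$ and $\sigma_2=(0,1,x_1/2)$. Then $\Sigma=1/\sqrt2$, the tolerance is deterministic, and
\[
T^\theta_N=\frac12\sum_{k=0}^{N-1}\det\big(W_{k/N}-U_k,\ \Delta_k\big).
\]
For $\theta=1$ this is the area of the inscribed polygon, which is the conditional expectation given $\gG_N$. Its exponent $\frac12(3c^2-1)_+$ is strictly less than $p^*(c)$ unless $c=1$. For $c^2\le1/3$ its count has no moment of positive order, although $p^*(c)>0$. For $c=2$, the bound \eqref{e:BC} gives the moments of order less than $3$, the polygon has exponent $11/2$, and the optimal exponent $6$ is attained with $\rho=-1/5$.
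\end{exm}

\begin{rem}[The individual probabilities]\label{rem:marg}
For $T^1$, Lemma~\ref{lem:red} and \eqref{e:chernoff} give $\PP(E_N)\le N^{-c^2+o(1)}$. If $\PP(\Sigma>0)>0$, every method has $\PP(E_N)\ge N^{-c^2-o(1)}$. Indeed, take $N=M$ and $\kappa_1=\kappa_2=tc\chi_0$, $t>1$, in the proof of Proposition~\ref{prop:transfer}(3). One of the two probabilities in \eqref{e:lecam} is at least $1/3$. By \eqref{e:density}, the corresponding event has conditional probability at least $M^{-t^2c^2-o(1)}$ under $\PP$. Now take expectations and let $t\downarrow1$.
\end{rem}

\subsection{The second main result: several tolerances at once}\label{ss:3.3}

\noindent The optimal scheme of Theorem~\ref{thm:main} depends on $c$. A nonlinear method might conceivably serve all tolerances together, which is question iii.). For $p,p'>0$ define
\[
R(p,p'):=\min_{\theta>0}\big(r(p,\theta)+r(p',\theta)\big),\qquad\text{where}\quad r(p,\theta)=\sqrt{\frac p{2\theta}+\frac{(p+2)\theta}6}.
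\]

\begin{thm}[The attainable MDF conditions]\label{thm:region}
Assume $\PP(\Sigma>0)>0$ for $\Sigma$ as in \eqref{e:Sigma}, and let $c_i,p_i>0$, $i=1,\dots,n$.
\begin{enumerate}
\item If $c_i+c_j>R(p_i,p_j)$ for all $1\le i\le j\le n$, then there is a method with $\EE[\oO_{c_i}^{p_i}]<\infty$ for all $i$.
\item If $c_i+c_j<R(p_i,p_j)$ for some $i\le j$, then every method has $\EE[\oO_{c_i}^{p_i}]+\EE[\oO_{c_j}^{p_j}]=\infty$.
\end{enumerate}
\end{thm}

\begin{proof}
(1) Let $\theta_{ij}=\theta_{ji}$ attain $R(p_i,p_j)$, and write $T^{ij}=T^{ji}$ for the corresponding scheme. Choose $r_{ij}>r(p_i,\theta_{ij})$ with $r_{ij}+r_{ji}\le c_i+c_j$. With the $\gG_N$-measurable variable $\lambda_N:=\|\Gamma^{(N)}\|\sqrt{\ln N/N}$ we define
\[
T_N:=\max_i\min_j\big(T^{ij}_N+(r_{ij}-c_i)\lambda_N\big).
\]
Fix $i$. Call $N\ge2$ \emph{good} if $|\|\Gamma^{(N)}\|-\Sigma|\le1/\ln N$ and $|T_N^{ij}-\varphi(X_1)|\le N^{-1/2}(\frac12+r_{ij}\Sigma\sqrt{\ln N})$ for all $j$. The number of failures of the first condition has all moments, by \eqref{e:GammaK} and \eqref{e:BC}. The number of failures of the second has a finite moment of order $p_i$, by \eqref{e:moment}.

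For good $N$ beyond a deterministic bound we have $|T^{ij}_N-\varphi(X_1)|\le r_{ij}\lambda_N+\delta_N$ for all $j$, where $\delta_N:=\frac34N^{-1/2}$. Hence
\begin{align*}
T_N&\ge\min_j\big(T_N^{ij}+(r_{ij}-c_i)\lambda_N\big)\ge\varphi(X_1)-c_i\lambda_N-\delta_N,\\
T_N&\le\max_j\big(T_N^{ji}+(r_{ji}-c_j)\lambda_N\big)\le\varphi(X_1)+c_i\lambda_N+\delta_N .
\end{align*}
Moreover, $c_i\lambda_N+\delta_N\le\e_N(c_i)$ for good $N$ beyond a deterministic bound. Such $N$ are therefore not counted by $\oO_{c_i}$.

(2) We denote the two indices, which may coincide, by $1$ and $2$. Let $\theta$ attain $R(p_1,p_2)$, and put $r_i:=r(p_i,\theta)$ and
\[
p:=\frac{p_1/r_1+p_2/r_2}{1/r_1+1/r_2}.
\]
Stationarity in $\theta$ gives $p\,\bar v'(\theta)+\tilde v'(\theta)=0$, so $\theta=\theta_p$. The sum $\kappa_{p_1,\theta}+\kappa_{p_2,\theta}$ is a multiple of $p\bar e_\theta+\tilde e_\theta$, and is thus invisible by Example~\ref{ex:geo}. Its scalar product with $\chi_0$ is $r_1+r_2=R(p_1,p_2)$. Choose $t<1$ with $tR(p_1,p_2)>c_1+c_2$ and set $\kappa_i:=t\kappa_{p_i,\theta}$. By \eqref{e:kp} we have $\alpha(\kappa_i)<p_i\beta(\kappa_i)$. Fix $\eta>0$ so small that $p_i(\beta(\kappa_i)-\eta)>\alpha(\kappa_i)+\eta$ for $i=1,2$. By Proposition~\ref{prop:transfer}(3), there is an $i$ for which \eqref{e:LB} holds for infinitely many $M$. Along these $M$,
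\[
\EE[\oO_{c_i}^{p_i}]\ge M^{p_i(\beta(\kappa_i)-\eta)-\alpha(\kappa_i)-\eta}\longrightarrow\infty .\qedhere
\]
\end{proof}

\begin{cor}[No method is optimal for two tolerances]
Assume $\PP(\Sigma>0)>0$ and let $0<c_1<c_2$. There is $t\in(0,1)$ such that every method has $\EE[\oO_{c_i}^{\,tp^*(c_i)}]=\infty$ for $i=1$ or for $i=2$.
\end{cor}

\begin{proof}
Put $p_i:=p^*(c_i)$. The function $r(p_i,\cdot)$ takes its minimum $c_i$ only at $\theta_{p_i}$, and $\theta_{p_1}\ne\theta_{p_2}$. So $R(p_1,p_2)>c_1+c_2$. Since $R(tp_1,tp_2)\ge\sqrt t\,R(p_1,p_2)$ for $t<1$, Theorem~\ref{thm:region}(2) applies when $t$ is close to $1$.
\end{proof}

\begin{rem}
We do not decide whether the moments of exactly critical order are finite. Theorems~\ref{thm:main} and~\ref{thm:region} concern methods which use the values of $W$ on uniform grids. They say nothing about commutative noise, where $\Sigma=0$ and the errors can be made of order $1/N$.
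\end{rem}

\end{document}
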